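# A Sharp Precision Threshold for Regularized Re-Solving in Adversarial Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized *public belief state* (PBS) search, as in Gravel, re-solves subgames from beliefs alone and relies on a KL penalty of strength $\alpha$ for safety. With exact values this is sound. We determine how accurate the values must be in the worst case. Suppose that payoffs lie in $[0,1]$, that every search is solved exactly, and that the value function errs by at most $e^{-c/\alpha}$ on every hand at every PBS. For any fixed horizon of at least four and any fixed bound of at least two on the number of legal actions, the worst-case exploitability of the searching player tends to $\max\{1-2c,0\}$ as $\alpha\to0$. The lower bound holds on an open set of games with $O(1/\alpha)$ hands. In these games the policy of the first search has exploitability $O(\alpha)$, and one exact re-solve does all the damage. We also treat every symmetric per-decision regularizer with a positive, continuous second derivative. For small $\alpha$, a value error $\epsilon$ can make one exact re-solve almost maximally exploitable in a game of horizon $O(\log(1/\epsilon))$.

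## 1 Introduction

Re-solving is the practice of discarding the rest of a search policy and searching again from the current position. It lets an agent look further ahead as play advances. Under imperfect information it is delicate, because the new search treats the opponent's earlier behavior as fixed while the opponent remains free to change it.

Gadget games handle this difficulty by passing the opponent's values from one search to the next [Burch et al., 2014]. Sokota et al. [2023b] showed that, under a regularized objective with unique equilibria, passing the PBS is enough. Mohammadpour et al. [2026] built Gravel on this result and list the freedom to re-solve at any decision point among its advantages over ReBeL [Brown et al., 2020].

However, their guarantee for approximate values covers only searches that do not overlap, and its constant depends on the game and the temperature. One might hope for a bound with a polynomial constant that also covers re-solving. The hope is especially natural because Gravel's network predicts a value for each hand, while their analysis uses only the value of the whole PBS.

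We show that no such bound exists, even with exact searches and uniformly accurate per-hand values:

1. In a four-step game, an error of $e^{-c/\alpha}$ can cause exploitability $1-2c-o(1)$. The same error is harmless if the agent does not re-solve.
2. When the horizon and the number of legal actions are bounded, no game or schedule of exact searches does asymptotically worse.
3. In longer games, errors exponentially small in the horizon defeat every regularizer in a broad class, including the Tsallis, Euclidean and log-barrier penalties.

The basic idea is that fixing a belief couples betting lines that were almost independent. When the opponent may fold, a hand that abandons one bet simply folds more often. In the re-solved subgame it must move to another bet. This changes the response to that bet and displaces a rarer hand. A chain of such hands amplifies an error geometrically.

## 2 Background and Notation

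### 2.1 Games and Objectives

We consider finite two-player zero-sum games with perfect recall and public observations. The players alternate for at most $T$ steps. Each information state has at most $A_{\max}$ legal actions, and a step with one legal action is a *pass*. Player 0 receives a terminal payoff in $[0,1]$, with expectation $J(\pi_0,\pi_1)$ and minimax value $\mathrm{val}$. Define

$$\mathrm{expl}_1(\pi)=\max_{\pi_0'}J(\pi_0',\pi_1)-\mathrm{val},\qquad \mathrm{expl}_0(\pi)=\mathrm{val}-\min_{\pi_1'}J(\pi_0,\pi_1').$$

The unregularized exploitability of Mohammadpour et al. [2026] is the average of these two.

In a *signaling game*, chance deals player 0 one private hand, player 1 has no private information, and all actions are public. Legal actions may depend on the hand.

The minimax-KL objective $\mathfrak J$ charges the acting player $\alpha$ times the KL divergence of its action distribution from uniform, and credits the charge to the opponent. The charges along any play total at most $b=\alpha T\log A_{\max}$. Every subgame has a unique equilibrium under $\mathfrak J$ [Perolat et al., 2021; Sokota et al., 2023b, Theorem 5.12].

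### 2.2 Accurate Values and Exact Search

A PBS $\tilde s$ is a distribution over the histories consistent with a public history. Let $v_i^*(\tilde s,h_i)$ be the regularized continuation payoff in the equilibrium of the subgame at $\tilde s$, conditioned on player $i$'s information state $h_i$.

**Definition 2.1 (Accuracy).** A value function $\hat v$ is *$\epsilon$-accurate* if $|\hat v_i(\tilde s,h_i)-v_i^*(\tilde s,h_i)|\le\epsilon$ for both players, every PBS, and every $h_i$ of positive probability.

**Definition 2.2 (Exact search).** An *exact search* of depth $d$ from $\tilde s$ returns a joint policy for the next $d$ steps in which every action distribution optimizes its owner's expected action value net of the penalty. The action values $q$ include later penalties. At the depth limit they use $\hat v$, evaluated at the PBSs that the returned policy induces.

Under the KL penalty this means $\pi(a\mid h_i)\propto\exp((-1)^iq(h_i,a)/\alpha)$. These are the full-support fixed points of Gravel's magnetic mirror descent update [Sokota et al., 2023a]. One exists whenever $\hat v$ is continuous and bounded, by Brouwer's theorem. If there are several, our results hold for each.

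A *schedule* specifies where searches begin and how deep they go. The agent always follows its latest search, and starts a new one no later than that search's depth limit. Each search begins at the PBS induced by the joint policy followed so far. To *re-solve* is to search before the previous depth limit is reached.

## 3 Sensitivity of Exploitability

We begin with a baseline in which value error is harmless.

**Proposition 3.1 (Keeping the first search).** *Run one exact search from the root with $\epsilon$-accurate values, follow it to its depth limit, and then solve the remaining subgames to the end. Then $\mathrm{expl}_0+\mathrm{expl}_1\le4\epsilon+b$.*

Re-solving to the end of the game before reaching the depth limit replaces approximate values with exact ones. Our main result shows that this can destroy the guarantee.

**Theorem 3.2 (Amplification in four steps).** *Fix $c\in(0,1/2)$ and $\eta>0$. For every small enough $\alpha$ there is a signaling game $\Gamma_\alpha$ with $T=4$, $A_{\max}=2$ and $O(1/\alpha)$ hands, one of which chooses between a check and a bet, with the following property. Let $\epsilon\in[e^{-c/\alpha},\alpha^3]$, and change each payoff arbitrarily by at most $\alpha^3$.*

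*(a) Search exactly to depth 3 from the root, and re-solve exactly to the end after the first step. Then*

$$\mathrm{expl}_1\ge1-2c-\eta$$

*for every $\epsilon$-accurate value function whose error for that hand after the check exceeds its error after the bet by at least $\epsilon$, at all beliefs.*

*(b) Search exactly to depth 1 at every step. Then the same bound holds for some $\epsilon$-accurate value function.*

*Proof sketch.* Section 4 constructs a chain of hands in which each link multiplies a disturbance by $r$ and is about $r^2$ times rarer than the previous link. The first search leaves every link in its sensitive range, and the re-solve sends the error down the chain. After amplification by $e^{c/\alpha}$, the disturbance reverses the response to a hand of reach about $e^{-2c/\alpha}$. That hand forgoes a payoff near $2c$ to collect a payoff near 1. See Appendix C. □

The errors in (a) need not be adversarial. If each pair of a hand and a leaf receives an independent offset, uniform on $[-\epsilon,\epsilon]$, the condition holds with probability $1/8$. Nor would the value loss reveal the problem. Every depth-3 search begun after the first step reaches the end, so the value function is within $\epsilon$ of its training target at all those PBSs.

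Part (b) lies in the block setting of Corollary 3.3 of Mohammadpour et al. [2026], with zero solver error. Any constant that makes their inequality true on these games is therefore $e^{\Omega(1/\alpha)}$. This remains so if their square root is replaced by any other fixed power.

The factor 2 in Theorem 3.2 is optimal. Write $x_+=\max\{x,0\}$.

**Theorem 3.3 (Matching guarantee).** *In every game, every schedule of exact minimax-KL searches with $\epsilon$-accurate values satisfies, for both players,*

$$\mathrm{expl}_i\le\Big(1-2\alpha\log\frac{\alpha^2}{12T\epsilon}\Big)_++\alpha+b.$$

*Proof sketch.* Each round of searches moves the distribution of play by $O(\epsilon/\alpha)$ in Hellinger distance. The policy can therefore be badly wrong only along lines that the opponent takes with equilibrium probability about $\epsilon^2$ or less. Taking such a line costs about $2\alpha\log(1/\epsilon)$. See Appendix B. □

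**Corollary 3.4 (Sharp threshold).** *Fix $T\ge4$, $A_{\max}\ge2$ and $c>0$. As $\alpha\to0$, the supremum of $\mathrm{expl}_1$ over games, schedules of exact minimax-KL searches, and $e^{-c/\alpha}$-accurate value functions tends to $(1-2c)_+$.*

This follows directly from the two theorems.

The KL penalty makes an action exponentially rare in a single step, which suggests trying a penalty with heavier tails. For games with at most two legal actions, call $\psi:[0,1]\to[0,\infty]$ *admissible* if it is continuous, $\psi(x)=\psi(1-x)$, $\psi(1/2)=0$, and $\psi''$ exists and is continuous and positive on $(0,1)$. Playing $(x,1-x)$ then costs $\alpha\psi(x)$. If $\psi$ is infinite at the endpoints, probabilities are restricted to $(0,1)$.

**Theorem 3.5 (Other regularizers).** *For every admissible $\psi$ and every $\eta>0$ there are $C,\alpha_0>0$ such that the following holds for all $\alpha\le\alpha_0$ and $0<\epsilon\le\alpha^3$. There are a signaling game, with $A_{\max}=2$ and with horizon and number of hands at most $C\log(1/\epsilon)$, and an $\epsilon$-accurate value function such that:*

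- *following an exact search of depth $T-1$ and then solving the last step gives $\mathrm{expl}_1\le\eta$;*
- *adding one exact re-solve to the end gives $\mathrm{expl}_1\ge1-\eta$.*

*Proof sketch.* We use the same chain, but make hands rare through repeated choices between equally good actions. Every symmetric regularizer resolves such a choice with a fair coin. See Appendix C.4. □

For the choice $\epsilon=e^{-1/\sqrt\alpha}$, the error is smaller than every inverse polynomial in $1/\alpha$ and the size of the game, while $\alpha T\to0$.

## 4 The Ladder Endgame

All our lower bounds end in the same two steps. Player 0 holds a hand $k\in\{0,\dots,n+1\}$, which has unnormalized mass $m_k>0$. Hand $k\le n$ makes bet $k$ with probability $x_k$ and bet $k-1$ otherwise. Hand $n+1$ must make bet $n$, so we set $x_{n+1}=0$.

Bet $-1$ is the *check*, after which player 1 passes. After bet $j\ge0$, player 1 responds with 0 or 1, choosing 1 with probability $y_j$. Only hands $j$ and $j+1$ make bet $j$, so the belief there is described by

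$$\ell_j=\log\frac{m_jx_j}{m_{j+1}(1-x_{j+1})}.$$

Fix $\eta\in(0,1/10)$. We use *scaled* payoffs: an entry $w$ stands for the true payoff $\eta+\alpha w$, and the penalty becomes $\psi$. The *reference* expected payoffs are as follows.

| Bet | Hand $j$ | Hand $j+1$ |
|---|---|---|
| $j=-1$ | none | $0$ |
| $0\le j<n$ | $\gamma_j-y_j$ | $a\,y_j$ |
| $j=n$ | $\gamma_n-g\,y_n$ | $(1-2\eta)\,y_n/\alpha$ |

The constants $a$, $g$ and $\gamma_j$ are chosen in Appendix C.2 and are bounded independently of $\alpha$ and $n$. Only the last hand plays for high stakes: its true payoff is $\eta$ after response 0 and $1-\eta$ after response 1.

Suppose that hand $j$ shifts toward bet $j$. Player 1 raises $y_j$, which draws hand $j+1$ toward bet $j$ and away from bet $j+1$. Player 1 then lowers $y_{j+1}$, and the disturbance continues with alternating signs. The stake $a$ supplies the gain. Hand $j+1$ rarely makes bet $j+1$, so a large relative change there barely affects the belief at bet $j$, and little feeds back.

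## 5 Related Work

Unregularized re-solving from beliefs is unsafe even with exact values [Burch et al., 2014; Ganzfried and Sandholm, 2015]. The standard examples rely on ties among subgame equilibria. Sokota et al. [2023b] remove the ties by regularization, and Mohammadpour et al. [2026] extend the guarantee to approximate solutions with game-dependent constants. These two works are the closest to ours. Our examples have unique equilibria and are consistent with their theorems.

Gadget games respond differently to value error. Brown and Sandholm [2017, Theorem 2] show that, in games without private actions, an error of $\Delta$ in the alternative payoffs costs at most $2\Delta$. Moravčík et al. [2017] give a bound for continual re-solving that is linear in the value error. Kubíček et al. [2026] bound the effect of solving with a fixed magnet, and observe that a bound inside a belief-rooted subgame need not extend to the full game.

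Several of our tools are borrowed. Contagion along a chain of increasingly rare types goes back to the electronic mail game of Rubinstein [1989]. Lemma C.1 is a lattice argument in the style of Topkis [1978]. Lemma B.1 is a monotonicity argument of the kind used for KL-regularized games by Zhang et al. [2026]. The Hellinger inequality in Lemma B.2 is due to Bar-Yossef et al. [2004].

## 6 Conclusion and Future Work

For bounded horizon and branching, exact minimax-KL re-solving has vanishing worst-case exploitability precisely when the value error is at most $e^{-(1/2-o(1))/\alpha}$. The obstruction survives per-hand accuracy, exact solvers and small changes to the payoffs.

These are worst-case statements about exact searches at low temperature. They do not show that such chains occur in poker, or that a short warm-started search reaches the harmful equilibrium. They also do not cover regularizers that carry information from the previous search, such as a magnet centered at its policy. All three questions remain to be studied.

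## A Conventions and Standard Results

**Distances.** Let $P_\pi$ be the law of the terminal history under $\pi$, and let $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. This metric satisfies $H^2\le\mathrm{KL}$, does not increase when outcomes are merged, and obeys

$$|\mathbb E_Pf-\mathbb E_Qf|\le(\max f-\min f)\,H(P,Q).$$

**Bias.** Split $b=b_0+b_1$, where $b_i$ bounds player $i$'s total charge. Then $J-b_0\le\mathfrak J\le J+b_1$.

**Perturbed equilibria.** Call a joint policy $\pi$ of a subgame *$\epsilon$-logit* if there are functions $e_0,e_1$ of the terminal history, with $|e_i|\le\epsilon$, such that $\pi(a\mid h_i)\propto\exp((-1)^iq(h_i,a)/\alpha)$ everywhere. Here player $i$'s action values are computed under $\pi$ for the objective $\mathfrak J_i=\mathfrak J+\mathbb Ee_i$. The regularized equilibrium is 0-logit. We use three facts.

First, an exact search with $\epsilon$-accurate values, continued by the equilibria of its leaf subgames, is $\epsilon$-logit. Take $e_i=\hat v_i-v_i^*$ at the leaf through which play passes, and $e_i=0$ if play ends earlier. Above the leaves, the tower property recovers the search's action values. Below a leaf, perfect recall makes $e_i$ a constant known to player $i$, which does not affect its choices.

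Second, the restriction of an $\epsilon$-logit policy to a subgame, at the PBS it induces, is $\epsilon$-logit. The conditional expectations that define $q$ are unchanged.

Third, an $\epsilon$-logit policy satisfies the standard soft performance-difference identities

$$\mathfrak J_0(\pi)-\mathfrak J_0(\pi_0',\pi_1)=\alpha\,\mathrm{KL}(P_{\pi_0',\pi_1}\|P_\pi),\qquad \mathfrak J_1(\pi_0,\pi_1')-\mathfrak J_1(\pi)=\alpha\,\mathrm{KL}(P_{\pi_0,\pi_1'}\|P_\pi).\tag{1}$$

Indeed, with the opponent fixed, a player's information states form a finite-horizon MDP. The one-step loss from using $\pi_i'$ at $h_i$ is $\alpha\,\mathrm{KL}(\pi_i'(h_i)\|\pi_i(h_i))$. Summing these losses along play and applying the chain rule gives (1).

## B Upper Bounds

*Proof of Proposition 3.1.* The policy is $\epsilon$-logit, so (1) gives $\mathfrak J(\pi_0',\pi_1)-\mathfrak J(\pi_0,\pi_1')\le4\epsilon$ for all deviations. Replacing $\mathfrak J$ by $J$ adds at most $b_0+b_1$. □

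**Lemma B.1 (One search).** *If $\pi$ is $\epsilon$-logit in a subgame with equilibrium $\pi^*$, then $H(P_\pi,P_{\pi^*})\le4\epsilon/\alpha$.*

*Proof.* Write $P=P_\pi$, $P^*=P_{\pi^*}$, $Q=P_{\pi_0,\pi_1^*}$ and $Q'=P_{\pi_0^*,\pi_1}$. Apply both identities in (1) to $\pi$ with deviations taken from $\pi^*$, and to $\pi^*$ with deviations taken from $\pi$. In the sum of the four identities the terms in $\mathfrak J$ cancel, leaving

$$\alpha\big[\mathrm{KL}(Q\|P)+\mathrm{KL}(Q'\|P)+\mathrm{KL}(Q\|P^*)+\mathrm{KL}(Q'\|P^*)\big]=(\mathbb E_P-\mathbb E_{Q'})e_0+(\mathbb E_Q-\mathbb E_P)e_1.$$

Let $\Sigma$ be the sum of the four corresponding Hellinger distances. The left side is at least $\alpha\Sigma^2/4$ and the right side is at most $2\epsilon\Sigma$, so $\Sigma\le8\epsilon/\alpha$. The triangle inequalities through $Q$ and $Q'$ give $2H(P,P^*)\le\Sigma$. □

**Lemma B.2 (Any schedule).** *The policy $\pi$ produced by any schedule of exact searches with $\epsilon$-accurate values satisfies $H(P_{\pi_0^*,\pi_1},P_{\pi^*})\le12T\epsilon/\alpha$.*

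*Proof.* Let $\pi^t$ follow the searches begun before step $t$, and continue from the leaves of the last one with exact equilibria. Then $\pi^0=\pi^*$ and $\pi^T=\pi$.

The policies $\pi^t$ and $\pi^{t+1}$ agree before step $t$. At each public history of depth $t$, both continuations are $\epsilon$-logit at the same PBS. By Lemma B.1, their conditional laws are within $8\epsilon/\alpha$ of each other. The squared distance between $P_{\pi^t}$ and $P_{\pi^{t+1}}$ is the reach-weighted sum of these squared distances. Summing over $t$ gives $H(P_\pi,P_{\pi^*})\le8T\epsilon/\alpha$.

Now factor $P_\pi(h)=\chi(h)\pi_0(h)\pi_1(h)$ into the contributions of chance and the players. With $P,P^*,Q,Q'$ as above,

$$\sum_h\sqrt{Q'P^*}+\sum_h\sqrt{PQ}=\sum_h\chi\sqrt{\pi_1\pi_1^*}\,(\pi_0^*+\pi_0)\ge2\sum_h\sqrt{PP^*}.$$

Since $H(P,Q)^2=2-2\sum_h\sqrt{PQ}$, it follows that $H(Q',P^*)^2\le2H(P,P^*)^2$. Finally, $8\sqrt2<12$. □

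*Proof of Theorem 3.3.* We treat $i=1$; the other case is symmetric. Put $\theta=2\alpha\log(\alpha^2/(12T\epsilon))$. The claim is trivial if $\theta<0$, so assume $\theta\ge0$.

Let $\zeta$ be a pure unregularized best response to $\pi_1$. When player 0 follows $\zeta$, *interrupt* play just before the first action that would bring the product of $\pi_0^*$'s probabilities for player 0's actions below $e^{-\theta/\alpha}$.

The histories $h$ at which play ends or is interrupted describe disjoint events. Each satisfies $\pi_0^*(h)\ge e^{-\theta/\alpha}$. Against any policy of player 1, its probability under $\zeta$ is its probability under $\pi_0^*$ divided by $\pi_0^*(h)$. By Lemma B.2, the laws of $h$ under $(\zeta,\pi_1)$ and $(\zeta,\pi_1^*)$ are therefore within Hellinger distance

$$e^{\theta/(2\alpha)}\cdot12T\epsilon/\alpha=\alpha.$$

Let $w$ be the probability of interruption under $(\zeta,\pi_1^*)$. Awarding payoff 1 at every interruption shows that

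$$J(\zeta,\pi_1)\le J(\zeta,\pi_1^*)+w+\alpha.$$

Because $\zeta$ is pure, $\mathrm{KL}(P_{\zeta,\pi_1^*}\|P_{\pi^*})$ is the expectation of $-\log\pi_0^*$ at the terminal history, which is at least $w\theta/\alpha$. By (1),

$$J(\zeta,\pi_1^*)\le\mathfrak J(\pi^*)-w\theta+b_0\le\mathrm{val}+b-w\theta.$$

Hence $\mathrm{expl}_1\le w(1-\theta)+\alpha+b\le(1-\theta)_++\alpha+b$. □

## C Lower Bounds

We first prove a comparison principle for the ladder and use it to show amplification. We then attach two different openings. Payoffs are scaled unless described as true, and $\psi$ is any admissible regularizer except in C.3.

### C.1 A comparison principle

Consider a ladder endgame with arbitrary payoffs. Let $U_j(y)$ and $\bar U_j(y)$ be the expected payoffs of hands $j$ and $j+1$ after bet $j$. If these hands arrive with masses $f$ and $\bar f$, the bet is worth

$$W_j(f,\bar f)=\min_y\big\{f\,[U_j(y)+\psi(y)]+\bar f\,[\bar U_j(y)+\psi(y)]\big\}.$$

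The minimizer $y_j(\ell)$ is unique and depends only on $\ell=\log(f/\bar f)$. Let $A_j(\ell)$ and $B_j(\ell)$ be the two bracketed values at the minimizer, and let the constant $B_{-1}$ be the check payoff.

The function $W_j$ is concave and continuous on the closed quadrant. By Danskin's theorem its partial derivatives are $A_j$ and $B_j$. Concavity implies that $A_j$ is nonincreasing in $\ell$ and that $B_j$ is nondecreasing. In particular $\partial W_j/\partial f$ is nondecreasing in $\bar f$, so $W_j$ is supermodular.

Player 0's equilibrium policy is the unique maximizer $x^*$ of the strictly concave function

$$F(x)=m_0(1-x_0)B_{-1}+\sum_{j=0}^nW_j\big(m_jx_j,\ m_{j+1}(1-x_{j+1})\big)-\sum_{k=0}^nm_k\psi(x_k).$$

In the interior, $\partial F/\partial x_k=m_kG_k(x)$, where

$$G_k(x)=A_k(\ell_k)-B_{k-1}(\ell_{k-1})-\psi'(x_k).$$

From now on $n\ge2$ is even and $\sigma_k=(-1)^k$.

**Lemma C.1 (Comparison).** *If $z$ is interior and $\sigma_kG_k(z)\ge0$ for all $k$, then $x_n^*\ge z_n$.*

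*Proof.* Order the cube coordinatewise by $\sigma_kx_k$. Moving up in this order moves both arguments of each $W_j$ in the same direction, so $F$ is supermodular. Together with concavity, this gives

$$F(x^*\vee z)-F(x^*)\ge F(z)-F(x^*\wedge z)\ge\nabla F(z)\cdot(z-x^*\wedge z)\ge0.$$

By uniqueness $x^*\vee z=x^*$. The claim follows because $\sigma_n=1$. □

### C.2 Amplification

Write $(g_j,a_j)=(1,a)$ for $j<n$, and $(g_n,a_n)=(g,(1-2\eta)/\alpha)$. With reference payoffs and $\lambda=e^{-\ell}$, the response $y_j(\ell)$ minimizes $\psi(y)-D_jy$, where

$$D_j=\frac{g_j-a_j\lambda}{1+\lambda},\qquad \frac{dD_j}{d\ell}=\frac{(a_j+g_j)\lambda}{(1+\lambda)^2}>0.\tag{2}$$

Let $L=\psi'(1-\eta)>0$. Define reference beliefs $\ell_j^\circ=-\log\lambda_j^\circ$ by

$$\lambda_j^\circ=\frac1a\quad(j<n),\qquad\lambda_n^\circ=\frac{g+L}{a_n-L}.$$

At these beliefs $D_j=0$ and $y_j=1/2$ for $j<n$, while $D_n=-L$ and $y_n=\eta$. Call payoffs *near-reference* if each is within $2\alpha^2$ of its reference value.

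**Lemma C.2 (Slopes).** *There are $\kappa\in(0,1]$, $g>0$ and $M\ge1$, depending only on $\psi$ and $\eta$, such that the following holds for every $a\ge1$, every small enough $\alpha$, and all near-reference payoffs. The threshold for $\alpha$ does not depend on $n$.*

1. *For $j<n$ and $|\ell-\ell_j^\circ|\le2\kappa$, we have $B_j'(\ell)\ge a/M$ and $|A_j'(\ell)|\le M$.*
2. *On $|\ell-\ell_n^\circ|\le2\kappa$, the function $A_n$ varies by at most $M\kappa$.*
3. *If $\ell\ge\ell_n^\circ+\kappa/2$, then $y_n(\ell)\ge1-\eta$.*

*Proof.* Choose $\kappa\le1$ with $e^{2\kappa}-1<\psi'(3/4)$. For $j<n$ and reference payoffs, we have $|D_j|\le|1-a\lambda|<\psi'(3/4)$ on the stated interval. Hence $y_j\in(1/4,3/4)$ and $\psi'(y_j)=D_j$. Differentiating gives

$$B_j'=\frac{(a+1)^2\lambda}{(1+\lambda)^3\,\psi''(y_j)},\qquad A_j'=-\lambda B_j'.$$

Here $a\lambda\in[e^{-2},e^2]$, and $\psi''$ is bounded above and away from zero on $[1/4,3/4]$. This proves the first claim with a constant depending only on $\psi$. Near-reference payoffs change the two stakes by $O(\alpha^2)$. By continuity, doubling the constant covers them when $\alpha$ is small.

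At the last bet, as $\alpha\to0$,

$$D_n(\ell)\to g-(g+L)e^{-(\ell-\ell_n^\circ)}$$

uniformly on the stated interval and over near-reference payoffs. Choose $g$ with $g-(g+L)e^{-\kappa/2}>L$. Since $D_n$ increases with $\ell$, the third claim follows.

Finally, comparing the minimizer with $y=1/2$ gives $\psi(y_n)\le|D_n|/2$. So $A_n$ varies on the interval by at most a constant depending on $\psi$ and $\eta$. Enlarge $M$ accordingly. □

**The remaining constants.** Given $r\ge2$, set

$$p=\frac1{16r},\qquad\Lambda=\max_{p/6\le x\le6p}x\psi''(x),\qquad a=2M(M+\Lambda)(r+2),\qquad\rho=\frac{p}{a(1-p)}.$$

The reference masses are $m_k^\circ=\rho^km_0^\circ$ for $k\le n$, and $m_{n+1}^\circ=p\lambda_n^\circ m_n^\circ$. With these masses, the policy $x^\circ=(p,\dots,p)$ induces the beliefs $\ell_j^\circ$.

Choose each $\gamma_k$ so that $G_k(x^\circ)=0$. Since no $B_j$ depends on the $\gamma$'s, these are separate equations, and their solutions are bounded independently of $\alpha$ and $n$. Thus $x^\circ$ is the equilibrium of the reference endgame. Let $V_k^\circ$ be hand $k$'s regularized value in it.

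**Lemma C.3 (Amplification).** *Let $\alpha$ be small enough for Lemma C.2, and let $\delta\le\kappa$ satisfy $r^n\delta\ge\kappa(M+\Lambda)$. Consider an endgame with near-reference payoffs and arbitrary positive masses. Suppose that some policy $x$ satisfies, for all $0\le k\le n$,*

$$p/2\le x_k\le2p,\qquad|\ell_k(x)-\ell_k^\circ|\le\kappa/2,\tag{3}$$

$$G_0(x)\ge\delta,\qquad|G_k(x)|\le2\delta.\tag{4}$$

*Then the equilibrium of the endgame has $y_n\ge1-\eta$.*

*Proof.* Put $\tau_k=\min\{\kappa,\ r^k\delta/(M+\Lambda)\}$. Then $\tau_0=\delta/(M+\Lambda)$, $\tau_n=\kappa$ and $\tau_{k-1}\le\tau_k\le r\tau_{k-1}$. Define $z_k=x_ke^{\sigma_k\tau_k}$, which lies in $[p/6,6p]\subset(0,1/2)$. Let $\Delta$ denote the change in a quantity from $x$ to $z$.

*Beliefs.* We have $\Delta\ell_n=\kappa$. For $j<n$,

$$\sigma_j\Delta\ell_j=\tau_j-\Big|\log\frac{1-z_{j+1}}{1-x_{j+1}}\Big|.$$

The subtracted term is at most $2|z_{j+1}-x_{j+1}|\le8p\tau_{j+1}\le\tau_j/2$. Hence $\tau_j/2\le\sigma_j\Delta\ell_j\le\tau_j$, and all beliefs stay in the intervals of Lemma C.2.

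*Gradients.* That lemma gives $|\Delta A_k|\le M\tau_k$ for $k\le n$, and $\sigma_j\Delta B_j\ge a\tau_j/(2M)$ for $j<n$. Also $|\Delta\psi'(x_k)|\le\Lambda\tau_k$. Therefore $G_0(z)\ge\delta-(M+\Lambda)\tau_0=0$, and for $k\ge1$,

$$\sigma_kG_k(z)\ge-2\delta-(M+\Lambda)\tau_k+\frac{a\tau_{k-1}}{2M}=(M+\Lambda)\big[(r+2)\tau_{k-1}-\tau_k-2\tau_0\big]\ge0.$$

Lemma C.1 now yields $\ell_n(x^*)\ge\ell_n(z)\ge\ell_n^\circ+\kappa/2$. The third claim of Lemma C.2 finishes the proof. □

### C.3 Proof of Theorem 3.2

It suffices to prove the bound $1-2c-7\eta$ for every $\eta<1/10$ with $2c+7\eta<1$. Asymptotic notation refers to $\alpha\to0$ with $c$ and $\eta$ fixed, and is uniform over hands and bets.

**The game.** For the KL penalty, $\psi'(x)=\operatorname{logit}x$ and $\Lambda\le2$. Hence $1/\rho\le32M(M+2)\,r(r+2)$. Since $M$ does not depend on $r$, we can fix $r$ so large that

$$\log(1/\rho)\le(2+\eta)\log r.$$

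Let $n$ be the least even integer that is at least $c/(\alpha\log r)$.

Chance deals hand $n+1$ with probability $\mu_{n+1}=1-\eta$, and each other hand with probability $\mu_k=\eta/(n+1)$. Player 0 either folds, ending the game with payoff $o_k$, or stays. After a stay, player 1 passes and the ladder is played. Normalize $m_0^\circ=\alpha\mu_0$, so that $m_k^\circ\le\alpha\mu_k$ for every hand, and set

$$o_k=V_k^\circ-\operatorname{logit}(m_k^\circ/\mu_k).$$

The regularized equilibrium of this game $\Gamma_\alpha$ stays with masses $m_k^\circ$ and then plays the reference endgame.

Every ratio $\mu_k/m_k^\circ$ is at most $\rho^{-n}\alpha^{-O(1)}$, and $\alpha V_k^\circ\le\eta+o(1)$. So each true fold payoff lies between $\eta-o(1)$ and $2\eta+(2+\eta)c+o(1)$. After the perturbation allowed in the theorem, all true payoffs lie in $[0,1]$, and the fold payoffs are at most $2c+3\eta$.

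**Lemma C.4 (The full game is stable).** *For small $\alpha$, if all scaled payoffs of $\Gamma_\alpha$ are changed by at most $2\alpha^2$, the regularized equilibrium satisfies (3).*

*Proof.* Let $\phi_k$ be hand $k$'s probability of folding, and let $S$ be the logistic function. For $k\le n$, the value of staying is $O(1)$, as is $V_k^\circ$. The odds of staying are therefore $O(\alpha)$, and $\log\phi_k=O(\alpha)$.

By the logit equations, hand $k\le n$ makes a bet worth $w$ to it with mass $\tfrac12\mu_k\phi_ke^{w-o_k}$. Hand $n+1$ bets with mass $\mu_{n+1}S(B_n(\ell_n)-o_{n+1})$. Taking ratios shows that $\Phi_j(\ell_j)=O(\alpha)$, where

$$\Phi_j(\ell)=\ell-A_j(\ell)+B_j(\ell)+o_j-o_{j+1}\qquad(j<n),$$

$$\Phi_n(\ell)=\ell-A_n(\ell)+\log S\big(B_n(\ell)-o_{n+1}\big)+o_n+\log(2\mu_{n+1}/\mu_n).$$

In the unperturbed game, this says that $\Phi_j(\ell_j^\circ)=O(\alpha)$.

At a fixed belief, the perturbation changes $D_j$ by $O(\alpha^2)$. Both $y_j=S(D_j)$ and $\psi(S(D_j))$ are Lipschitz in $D_j$, and all stakes are $O(1/\alpha)$. So $\Phi_j(\ell_j^\circ)=O(\alpha)$ in the perturbed game too. Since $\Phi_j(\ell)-\ell$ is nondecreasing,

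$$|\ell_j-\ell_j^\circ|\le|\Phi_j(\ell_j)-\Phi_j(\ell_j^\circ)|=O(\alpha).$$

By (2), each $D_j$ is then within $O(\alpha)$ of its reference value. Hands $k\le n$ have bounded stakes, so

$$\operatorname{logit}x_k=A_k(\ell_k)-B_{k-1}(\ell_{k-1})=\operatorname{logit}p+O(\alpha).$$

Both parts of (3) follow for small $\alpha$. □

Put $\delta=\epsilon/\alpha$. Then $\delta\le\alpha^2$ and $r^n\delta\ge1/\alpha$, so $\delta$ meets the requirements of Lemma C.3 for small $\alpha$.

**Part (a).** The leaves of the first search are the PBSs just after the bet. Let $e(k,j)$ be the scaled value error for hand $k$ after bet $j$, at the belief induced by the returned policy. Then $|e(k,j)|\le\delta$ and $e(0,-1)-e(0,0)\ge\delta$.

Add the constant $e(k,j)$ to hand $k$'s payoffs after bet $j$. This does not affect player 1's responses. The returned policy, together with those responses, is therefore the regularized equilibrium of the shifted game. Its payoffs are within $2\alpha^2$ of those of $\Gamma_\alpha$, so the betting policy $x$ satisfies (3) by Lemma C.4.

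The re-solve uses the unshifted endgame, with the masses fixed by the first search. In that endgame,

$$G_k(x)=e(k,k-1)-e(k,k),$$

so (4) holds. By Lemma C.3, the re-solve returns $y_n\ge1-\eta$.

**Part (b).** Let $\hat v$ be exact, except that it underestimates the value after the check by $\epsilon$. The first search then returns the opening of the true equilibrium. That equilibrium's betting policy $x$ satisfies (3) by Lemma C.4.

The last two searches together solve the endgame in which the check payoff is lowered by $\delta$. In that endgame $G_0(x)=\delta$ and $G_k(x)=0$ for $k\ge1$. Lemma C.3 again gives $y_n\ge1-\eta$.

**Exploitability.** By always responding 0 to bet $n$, player 1 holds hand $n+1$ to a true payoff of at most $2c+3\eta$. The other hands have total probability $\eta$, so $\mathrm{val}\le2c+4\eta$. Against $y_n\ge1-\eta$, staying with hand $n+1$ earns player 0 at least

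$$(1-\eta)^2(1-\eta-\alpha^3)\ge1-3\eta$$

for small $\alpha$. Hence $\mathrm{expl}_1\ge1-2c-7\eta$. □

### C.4 Proof of Theorem 3.5

It suffices to prove the bounds $3\eta$ and $1-6\eta$ for every $\eta<1/10$. Take $r=2$ and $\delta=\epsilon/\alpha$. Let $n\ge2$ be the least even integer with $2^n\delta\ge\kappa(M+\Lambda)$.

**The game.** Scale the reference masses so that $m_0^\circ\le\eta/(n+1)$ and $m_{n+1}^\circ=2^{-N}$, with the integer $N$ as small as possible. Since $m_{n+1}^\circ/m_0^\circ=\Theta(\alpha\rho^n)$, both $n$ and $N$ are $O(\log(1/\epsilon))$. The constants depend only on $\psi$ and $\eta$.

Let $N_{n+1}=N$. For $k\le n$, let $N_k$ be the largest integer with $2^{N_k}m_k^\circ\le\eta/(n+1)$. The masses decrease with $k$, so $0\le N_k\le N$. Deal hand $k$ with probability proportional to $2^{N_k}m_k^\circ$. Hand $n+1$ then has probability at least $1-\eta$.

Before the ladder there are $N$ rounds, each consisting of a move by player 0 and a pass by player 1. Thus $T=2N+2$. In its first $N_k$ rounds, hand $k$ may fold for $V_k^\circ$. In later rounds it must stay. For small $\alpha$, all true payoffs lie in $[0,1]$.

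**The reference equilibrium.** Suppose that every hand folds with probability $1/2$ at each opportunity and then plays the reference endgame. The masses entering the ladder are proportional to $m_k^\circ$. Since $\psi$ attains its minimum of zero at $1/2$, backward induction shows that staying is worth $V_k^\circ$ in every round and that the fair coin is optimal. This profile is therefore an equilibrium.

It is the only one. Equilibria of a zero-sum game are interchangeable, and strict convexity and full support make each player's best response to this profile unique.

**The searches.** In the true game, lower the true check payoff by $\epsilon$. Let $\hat v$ be exact, except that after the check it reports the reference payoff. At a leaf, the value of each hand is defined by player 1's unique response to the belief, even if that hand has probability zero. Beliefs at unreached leaves may be arbitrary.

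An exact search of depth $T-1$, together with player 1's responses, is then an equilibrium of the reference game. So it is the profile above, and keeping it gives $y_n=\eta$. Against this response, hand $n+1$ earns a true payoff of at most

$$\eta+(1-2\eta)\eta+\alpha\psi(\eta)\le2\eta.$$

Player 0 therefore earns at most $3\eta$ overall. Both $\mathrm{val}$ and $\mathrm{expl}_1$ are at most $3\eta$.

Now re-solve at player 1's last pass before the ladder. In the true endgame, $x^\circ$ satisfies (3), with $G_0(x^\circ)=\delta$ and $G_k(x^\circ)=0$ for $k\ge1$. Lemma C.3 gives $y_n\ge1-\eta$. By always staying with hand $n+1$, player 0 earns at least $(1-\eta)^3\ge1-3\eta$. Hence $\mathrm{expl}_1\ge1-6\eta$. □
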